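# Deciding Finiteness of the Stuttering Quotient for Silently Bounded Pushdown Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stuttering equivalence on parity games generated by pushdown systems. A move is *silent* if it preserves priority and owner. A system is *silently bounded* if every configuration reaches only finitely many configurations by silent moves. We prove that it is decidable whether the reachable part of a silently bounded pushdown game has a finite stuttering quotient, and that a finite quotient can be computed. The same holds for branching bisimilarity, with or without divergence, on silently bounded labelled pushdown systems. Silent moves may be nondeterministic, compete with visible moves, and pop any number of symbols. The earlier procedures of Jančar and of Göller and Parys require them to be deterministic. We obtain no complexity bound.

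## 1 Introduction

A parity game is played on a graph whose vertices carry a priority and an owner. Games that arise in verification contain long stretches on which neither changes, and stuttering equivalence [1, 3] compresses these. Cranen, Keiren and Willemse [2] showed that it preserves the winner. In their experiments, some quotients keep four or five vertices while the games, and their strong bisimulation quotients, grow with a parameter of the model.

This raises the question of when stuttering equivalence removes an unbounded data structure altogether. For a stack, the question is whether a given pushdown game has a finite quotient. For labelled systems it is known as the *regularity* or *bisimulation finiteness* problem.

For strong bisimilarity, Jančar [10] proved this problem decidable, using Sénizergues' algorithm for equivalence [14]. Göller and Parys gave an elementary bound [7], and then proved 2-ExpTime-completeness in the presence of deterministic silent steps [8]. Fu [4] decided regularity modulo branching bisimilarity for normed systems with a single control state. In [8, 10], a silent step must be the only step of its source. Both papers raise the removal of this restriction as an open problem, in the setting of weak bisimilarity.

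For games the restriction is severe, because a player may then never choose a move that preserves priority and owner. It also removes the main difficulty. A deterministic silent step never changes the equivalence class. Whether a nondeterministic one does can depend on an equivalence between configurations deep in the stack, and pumping the stack can change the answer.

We show that finiteness modulo stuttering equivalence, and modulo branching bisimilarity, is decidable for all silently bounded pushdown systems (Theorem 2). This class contains every system whose silent rules do not push, and every system without infinite silent paths. We do not treat unbounded silent pushing, or weak bisimilarity in general.

The proof has two main ingredients. First, the equations satisfied by a tuple of processes have a most general solution, even when the tuple is a limit of ever deeper stacks. Second, every infinite quotient has a pumpable loop that preserves the equations of such a limit, and pumping this loop can never come to a standstill. We represent limits in nonstandard models of arithmetic, so that the completeness theorem supplies the algorithm.

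We also need equivalence itself to be decidable (Theorem 1). For unrestricted silent steps it is not [15], and weak bisimilarity is undecidable even when silent steps only pop [11]. The preprint of Fu and Yin [5] states decidability of branching bisimilarity for popping silent steps. We need a stronger form, and prove it by adapting the balancing method of Sénizergues and Jančar [9, 14]. Pumping a loop to witness infinity comes from [10]. Confronting a long descent with the unique solution of a finite equation system comes from [7], and the use of bottom states from [12].

*Structure.* Section 2 introduces pushdown games, grammars and approximants. Section 3 constructs most general solutions and decides equivalence. Section 4 decides finiteness. Section 5 lists remaining questions.

## 2 Preliminaries

### 2.1 Pushdown Games

In a labelled transition system, steps labelled $\tau$ are *silent* and all others are *visible*. We write $\Rightarrow$ for a possibly empty sequence of silent steps.

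**Definition 1.** A symmetric relation $R$ is a *branching bisimulation* if $s\,R\,t$ and $s\xrightarrow{a}s'$ imply that either $a=\tau$ and $s'\,R\,t$, or $t\Rightarrow t_0\xrightarrow{a}t'$ with $s\,R\,t_0$ and $s'\,R\,t'$. The largest one is *branching bisimilarity*, $\approx$.

The relation $\approx$ is an equivalence, and the path $t\Rightarrow t_0$ stays within one class [6]. The *quotient* has the classes as vertices and the induced steps, except silent loops, as edges. *Divergence-preserving* branching bisimilarity is the largest equivalence that is a branching bisimulation and for which related states agree on having an infinite silent path within their class.

A *pushdown system* has finitely many rules $p\gamma\xrightarrow{a}q\alpha$, where $p,q$ are control states, $\gamma$ is a stack symbol and $\alpha$ is a stack word. They induce steps $p\gamma\beta\xrightarrow{a}q\alpha\beta$.

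In a *pushdown game* the rules are unlabelled, every reachable configuration has a successor, and each control state has a *colour*, consisting of a priority and an owner. Label the colour-preserving rules $\tau$, label the others with one visible action, and add self-loops that display the colour. Stuttering equivalence of the game [2] is then divergence-preserving branching bisimilarity: the loops force equal colours, and the other conditions coincide.

**Definition 2.** A pushdown system or game is *silently bounded* if $\{t\mid s\Rightarrow t\}$ is finite for every configuration $s$.

### 2.2 Grammars

A *grammar* has finitely many ranked nonterminals and finitely many rules $A(x_1,\dots,x_r)\xrightarrow{a}G$, where $G$ is a finite term over $x_1,\dots,x_r$. We identify tuples of terms with substitutions, so the rule induces steps $A(\sigma)\xrightarrow{a}G\sigma$. Composition is given by $(\rho\sigma)_x=\rho_x\sigma$, and relations extend to tuples componentwise. Each variable has a single step, a self-loop with a private visible action.

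A grammar is *normal* if the following hold.

- **(N1)** The right-hand side of a silent rule for $A$ is a variable, or is $B(x_{i_1},\dots,x_{i_s})$ with $B<A$ in a fixed order.
- **(N2)** There is a path from $A(x_1,\dots,x_r)$ to each $x_i$.
- **(N3)** For some $b\ge1$, every nonterminal has at most $b$ rules. For every sequence $a_1,\dots,a_r$ of actions of the grammar, including $\tau$, with $r\le b$, some nonterminal has exactly the rules $S(x_1,\dots,x_r)\xrightarrow{a_i}x_i$. We write $\sum_i a_i.t_i$ for $S(t_1,\dots,t_r)$, and $0$ for the empty sum.

**Lemma 1.** *For a silently bounded pushdown system, and either variant of branching bisimilarity, one can construct a normal grammar and a map from configurations to finite closed terms that turns the chosen variant into $\approx$. The reachable classes correspond bijectively.*

*Proof.* We start with the usual translation [10]. Let $q_1,\dots,q_r$ be the control states. Put $T(q_i)=x_i$ and $T(p\gamma\alpha)=[p\gamma](T(q_1\alpha),\dots,T(q_r\alpha))$. A rule $p\gamma\xrightarrow{a}q\alpha$ becomes $[p\gamma](\vec x)\xrightarrow{a}T(q\alpha)$. The configuration $p\alpha$ is strongly bisimilar to $T(p\alpha)$ with $0$ substituted for the variables.

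Only finitely many non-variable terms $G$ are silently reachable from the terms $[p\gamma](\vec x)$. Give each a nonterminal $\langle G\rangle$, identifying $\langle[p\gamma](\vec x)\rangle$ with $[p\gamma]$. Its rules are the steps of $G$, with every non-variable silent successor $G'$ replaced by $\langle G'\rangle(\vec x)$. This preserves strong bisimilarity.

An infinite silent path now eventually stays on silent cycles of nonterminals, and all states on such a cycle are equivalent. If divergence is to be preserved, record it by a fresh visible self-loop on these nonterminals. Then merge each silent strongly connected component and drop its internal silent rules. This gives (N1). Delete unreachable argument positions to obtain (N2), and add the sums. ∎

We fix a normal grammar. Variables have height $0$. Let $\delta\ge1$ bound the heights of right-hand sides, and let $\ell\ge1$ exceed the lengths of shortest paths in (N2). A visible step increases the height of a finite term by at most $\delta$. A silent step does not increase it.

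*Terms.* From now on a *term* may be infinite, provided that it has finitely many distinct subterms and none of them starts an infinite silent path. Such terms are given by finite graphs. They include all finite terms and are closed under steps and substitution. Each reaches finitely many terms by silent steps.

*Example.* Write $s\oplus t$ for $\tau.s+\tau.t$, and consider a stack symbol that acts as
$$(x,y,z)\mapsto(y\oplus z,\ z\oplus x,\ x\oplus y).$$
Iterating it on $(a_1.0,\,a_2.0,\,a_3.0)$, with distinct visible actions, gives infinitely many classes. If two components are equivalent, the classes are constant after two iterations. A single equivalence can therefore stop the growth at any depth.

### 2.3 Approximants

Let $\sim_0$ relate all terms. Obtain $\mathcal L_k$ by replacing each visible step $s\xrightarrow{a}s'$ by a step to a dead state, labelled with $a$ and the $\sim_{k-1}$-class of $s'$. Let $\sim_k$ be branching bisimilarity in $\mathcal L_k$. Thus $k$ counts visible steps only. We write $\sim_\infty$ for $\approx$, with $\infty-1=\infty$. The *level* $\lambda(s,t)$ is the largest $k\le\infty$ with $s\sim_k t$.

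A silent step within a $\sim_k$-class is *$k$-inert*. Steps $s\xrightarrow{a}s'$ and $t\xrightarrow{a}t'$ *$k$-match* if $s'\sim_k t'$ for silent $a$, or $s'\sim_{k-1}t'$ for visible $a$. We omit $k$ when it is $\infty$.

**Lemma 2.** *Let $1\le k\le\infty$.*

1. *The relation $\sim_k$ is an equivalence contained in $\sim_{k-1}$. For finite $k$ these relations are uniformly decidable, and their intersection is $\approx$.*
2. *If $s\sim_k t$, every step of $s$ that is not $k$-inert is $k$-matched by $t$ after some $k$-inert steps.*
3. *Every term reaches, by $k$-inert steps, a term without $k$-inert steps. The other silent steps induce no cycle on $\sim_k$-classes.*
4. *Suppose each step of $s$ either $k$-matches a step of $t$, or is a silent step into the $\sim_k$-class of $t$. If $s$ has a step of the second kind, or $k$-matches every step of $t$, then $s\sim_k t$.*
5. *If $\lambda(s,t)=k<\infty$, there is a* round *from $(s,t)$. This is a sequence of $\sim_k$-related pairs, each obtained from the previous one by a silent step on one or both sides, followed by equally labelled visible steps to a pair of level $k-1$.*

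*Proof.* Items 2 and 4 are the standard transfer and absorption properties of branching bisimilarity, applied to $\mathcal L_k$ when $k$ is finite. Item 3 holds because a cycle would, by item 2, lift to an infinite silent path.

In item 1, inclusion and decidability follow by induction, as each term reaches a finite part of $\mathcal L_k$. A step has only finitely many candidate responses, so the intersection is a branching bisimulation.

If item 5 failed, the pairs obtainable from $(s,t)$ by the silent moves described would, with their converses, form a branching bisimulation on $\mathcal L_{k+1}$. ∎

By items 2 and 3, the quotient has out-degree at most $b$. It has no infinite silent path, since such a path would lift to terms.

**Lemma 3.** *Let $1\le k\le\infty$.*

1. *If $\sigma\sim_{k-1}\sigma'$, and $\sigma_x\sim_k\sigma'_x$ whenever $E\Rightarrow x$, then $E\sigma\sim_k E\sigma'$. In particular, $\sim_k$ is a congruence.*
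2. *If $E\sim_k F$, then $E\sigma\sim_k F\sigma$.*
3. *Let $X$ be finite and let $\{(x,y)\in X^2\mid H_x\Rightarrow y\}$ be acyclic. If $\sigma$ and $\sigma'$ agree outside $X$ and both satisfy the equations $x=H_x$, $x\in X$, up to $\sim_k$, then $\sigma\sim_k\sigma'$.*

*Proof.* It suffices to treat finite $k$, by induction on $k$.

For item 1, use a second induction on the longest silent path from $E$. If $E$ is not a variable, the steps of $E\sigma$ and $E\sigma'$ $k$-match each other.

For item 2, the pairs $(E\sigma,F\sigma)$ with $E\sim_k F$, together with the identity, form a branching bisimulation on $\mathcal L_k$. Responses to steps of a non-variable $E$ survive substitution. If $E=x$, then $F\Rightarrow x$, because only $x$ has its private action.

Item 3 follows from item 1 by induction along the acyclic relation. ∎

The next lemma says that a tuple with an infinite past is stationary.

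**Lemma 4.** *Let $\rho$ map a finite set $X$ to terms over $X$, and let $\{(x,y)\mid\rho_x\Rightarrow y\}$ be transitive.*

1. *If $\eta^i\approx\rho\eta^{i+1}$ for all $i\in\mathbb N$, then $\eta^0\approx\eta^1$.*
2. *If the tuples $\rho^n\sigma$ fall into finitely many classes, then $\rho^{n+1}\sigma\approx\rho^n\sigma$ for some $n$.*

*Proof.* If $\rho_x\Rightarrow x$, the class of $\eta^i_x$ silently reaches that of $\eta^{i+1}_x$. These classes are therefore constant from some $i_0$ on. On the remaining variables the relation is acyclic. By induction on $k$ and along this relation, Lemma 3(1) gives
$$\eta^i_x\approx\rho_x\eta^{i+1}\sim_k\rho_x\eta^{i+2}\approx\eta^{i+1}_x\qquad\text{for all }i\ge i_0 .$$
Hence $\eta^{i_0}\approx\eta^{i_0+1}$, and item 1 follows by congruence. For item 2, run backwards around a cycle of the sequence. ∎

### 2.4 Models of Arithmetic

Terms are finite objects, so Lemmas 2, 3 and 4(2) are sentences of arithmetic, with $\approx$ read as the intersection of the $\sim_k$. Let $\mathsf T$ be Peano arithmetic with these sentences added as axioms. Its theorems are true and can be enumerated.

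A *model* is a model of $\mathsf T$; see [13] for background. It contains $\mathbb N$ as an initial segment, and objects coded there are *standard*. Terminating computations on standard inputs have the same outcome in every model. By the completeness theorem, a sentence that holds in all models is provable in $\mathsf T$.

## 3 Theories and Equivalence

We first show that the equations satisfied by a tuple have a most general solution.

**Definition 3.** In a model, let $\sigma$ be a tuple of terms indexed by a standard finite set $X$. Let $K$ be $\{\infty\}$ or an infinite decreasing sequence $e_1>e_2>\cdots$ of numbers of the model. The *theory* $\theta$ of $\sigma$ at $K$ relates standard finite terms $E,F$ over $X$ if $E\sigma\sim_k F\sigma$ for some $k\in K$. It is *exact* if $K=\{\infty\}$.

On any finite set of terms, $\theta$ agrees with both $\sim_k$ and $\sim_{k-1}$, evaluated at $\sigma$, for all sufficiently low $k\in K$. We call such a $k$ *faithful* for these terms.

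Let $Q$ be the graph of $\theta$-classes, with the edges induced by steps of non-variable terms, except silent loops. A *bottom* is a non-variable term with no silent step inside its class. A class is *closed* if it contains a bottom, and *open* otherwise. Every term in an open class reaches a variable by silent steps inside that class.

**Lemma 5.** *The graph $Q$ has no silent cycle. The steps of a bottom induce all edges of its class. An open class $[x]$ has fewer than $b$ edges, say $[x]\xrightarrow{a_i}[G_i]$, and $x\mathrel\theta\tau.x+\sum_i a_i.G_i$.*

*Proof.* The first two claims are Lemma 2(3) and 2(2) at a faithful level.

For the third, take finitely many distinct edges of $[x]$, and a level $k$ faithful for $x$ and the terms inducing them. Choose $t\sim_k\sigma_x$ without $k$-inert steps. The edges are $k$-matched by distinct steps of $t$, so there are at most $b$. If there were $b$, Lemma 2(4) would make $\sum_i a_i.G_i$ a bottom of $[x]$. So there are fewer, and Lemma 2(4) gives the equation. ∎

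For each open class $C$, choose a variable $x_C\in C$ and a fresh variable $\hat x_C$. For $x\in X$, define $H_x$ to be

- a bottom of $[x]$, if this class is closed;
- $x_C$, if $x$ lies in an open class $C$ and $x\ne x_C$;
- $\tau.\hat x_C+\sum_i a_i.G_i$, with $a_i,G_i$ as in Lemma 5, if $x=x_C$.

By Lemma 5, the relation $H_x\Rightarrow y$ is acyclic on $X$. Unfolding the equations therefore gives a standard tuple of terms $\pi$ with $\pi_x=H_x\pi$. We call $\pi$ the *unifier* of $\theta$.

Let $P$ consist of the equations $x=H_x$, with each $\hat x_C$ replaced by $x_C$. This is a finite subset of $\theta$. Let $\hat Q$ be $Q$ with an added step $C\xrightarrow{\tau}\hat x_C$ for each open $C$.

**Lemma 6.** *Let $E,F$ be standard finite terms over $X$.*

1. *The term $E\pi$ is branching bisimilar to the state $[E]$ of $\hat Q$. In particular, $E\mathrel\theta F$ implies $E\pi\approx F\pi$.*
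2. *In any model, if $\eta$ satisfies $P$ up to $\sim_k$ and $E\pi\sim_k F\pi$, then $E\eta\sim_k F\eta$.*

*Proof.* Relate each $E\pi$ to $[E]$, and each $\hat x_C$ to itself. A step of $E\pi$ either stays silently in $[E]$ or follows an edge of $\hat Q$. Conversely, $E$ reaches a bottom or a variable by silent steps inside its class. Under $\pi$, either of these has a step for every edge of $[E]$ in $\hat Q$. This proves item 1.

For item 2, extend $\eta$ by $\hat x_C\mapsto\eta_{x_C}$. Both $\eta$ and $\pi\eta$ satisfy the equations $x=H_x$ up to $\sim_k$. By Lemma 3, $E\eta\sim_k E\pi\eta\sim_k F\pi\eta\sim_k F\eta$. ∎

We next show that every model agrees with $\mathbb N$ on the equivalence of standard terms. In a given model, call a standard pair *spurious* if it is equivalent in $\mathbb N$ but its level in the model is not $\infty$. That level is then a nonstandard number. The plan is to turn a spurious pair into equations of decreasing level over one tuple, which a unifier will rule out.

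**Lemma 7.** *There are $n,c\in\mathbb N$, depending only on the grammar, with the following property. If $(s,t)$ is spurious in a model, there are an $n$-tuple $\sigma$ and finite terms $E_j,F_j$ of height at most $cj$ such that, in that model,*
$$\lambda(s,t)>\lambda(E_1\sigma,F_1\sigma)>\lambda(E_2\sigma,F_2\sigma)>\cdots .$$

*Proof.* Let $\mathcal S$ be the finite set of subterms of $s$ and $t$. Replacing the pair if necessary, assume it has the least level among spurious pairs in $\mathcal S^2$. All terms below are standard and all levels used are nonstandard, so $k$-inert steps are inert in $\mathbb N$. "Bounded" means bounded in terms of the grammar alone.

*Plays.* Iterating Lemma 2(5) from a spurious pair gives an infinite *play*, consisting of a left and a right path. Neither path visits a variable, because that round would end in a pair $(x,x)$.

A position with left term $A(\eta)$ is *left-steady* if the left path, through its next $\ell$ visible steps, is an instance of a path from $A(\vec x)$. Otherwise the left path arrives at an argument after fewer than $\ell$ visible steps. So a stretch with no left-steady position before its end moves from argument to argument, and then takes fewer than $\ell$ visible steps. Call such a stretch *descending*. The same definitions apply on the right.

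*Balancing.* Let $(A(\eta),w)$ be left-steady, in a round that started at level $k$. After $\ell$ visible steps the play is at a pair $(G\eta,w')$ of level $k-\ell$. The path from $A(\vec x)$ to $G$ has bounded length.

By (N2), $A(\eta)$ reaches each $\eta_x$ in fewer than $\ell$ steps. Matching these paths from $w$ gives terms $\nu_x\sim_{k-\ell+1}\eta_x$. By congruence, the *balanced pair* $(G\nu,w')$ still has level $k-\ell$. We call $w$ its *pivot*.

The pivot reaches $w'$ and all $\nu_x$ with boundedly many non-inert steps. In particular, each term is the pivot of only finitely many balanced pairs. Balancing on the right is symmetric.

*The path of pivots.* Play from $(s,t)$, balance at the first position that is steady on an allowed side, start a new play from the balanced pair, and repeat. Initially both sides are allowed. After balancing on the left, the left stays allowed. The right becomes allowed once the left path has left $G$ by arriving at some $\nu_x$. The rule after balancing on the right is symmetric.

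Unless a left-steady position occurs first, this arrival takes boundedly many rounds. If no steady position followed it, both paths would stay in a finite set of terms, although the levels decrease forever. So we obtain infinitely many balanced pairs, of strictly decreasing levels, with pivots $w_1,w_2,\dots$.

There is a path from $w_j$ to $w_{j+1}$. Suppose the $j$th balancing is on the left. If the next one is too, follow the right path. Otherwise go from $w_j$ to the term $\nu_x$ at which the left path arrived, and follow the left path. In both cases, a part with boundedly many visible steps is followed by a descending stretch. The same is true of the path from $s$ or $t$ to $w_1$. Let $\Pi$ be the concatenation of these paths.

*The tuple.* After a visit of $\Pi$ to $\mathcal S$, the next pivot is a term of bounded height over elements of $\mathcal S$. There are finitely many such terms, so $\Pi$ has a last visit to $\mathcal S$, say at $A(\eta)$. From there on, $\Pi$ is an instance of a path from $A(\vec x)$. Renumbering the later pivots, we have $w_j=D_j\eta$ with $D_j$ of height $O(j)$.

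Consider a path from $w_j$ with boundedly many non-inert steps. If it does not arrive at a component of $\eta$, its end is a term of height $O(j)$ over $\eta$. If it does, consider its last visit to $\mathcal S$. The end of the path is the term visited there, or a term of bounded height over that term's arguments. By (N2), the classes of these elements of $\mathcal S$ lie within bounded distance of the classes of $\eta$ in the quotient.

The quotient has out-degree at most $b$, so boundedly many classes arise over all $j$ together. Let $\sigma$ list one element of $\mathcal S$ from each, including the classes of $\eta$, with repetitions to reach a fixed length $n$.

Equivalent elements of $\mathcal S$ have level at least $\lambda(s,t)$, which exceeds the level of every balanced pair. Replacing them by their representatives therefore preserves these levels, and gives the pairs $(E_j\sigma,F_j\sigma)$. ∎

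**Theorem 1.** *If $s\approx t$ for standard terms of a normal grammar, then $\mathsf T$ proves this. Consequently $\approx$ is decidable on these terms, and all models agree on it.*

*Proof.* Call $\sigma,(E_j,F_j)_j$ a *chain* in a model if it has the length and height bounds of Lemma 7 and its levels $e_j$ are strictly decreasing numbers of the model.

No chain has $u\sim_{e_1}v$ for all standard pairs that are equivalent in $\mathbb N$. To see this, let $\theta$ be the theory of $\sigma$ at $\{e_1,e_2,\dots\}$. By Lemma 6(1), $E_j\pi\approx F_j\pi$ in $\mathbb N$, so these pairs would have level at least $e_1$. The finite set $P$ holds for $\sigma$ up to some $\sim_{e_i}$. Lemma 6(2) then gives $E_{i+1}\sigma\sim_{e_i}F_{i+1}\sigma$, a contradiction.

Being a chain is expressed by a set of first-order sentences with new constants. By compactness, there is a *finite* set $\mathcal B$ of equivalent standard pairs such that no chain, in any model, has $\mathcal B\subseteq{\sim_{e_1}}$.

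Suppose a model has a spurious pair. Add it to $\mathcal B$ and apply Lemma 7 to the member of least level. The resulting chain has $\mathcal B\subseteq{\sim_{e_1}}$, which is impossible. So true equivalences hold in all models and are provable. Inequivalence is witnessed by a decidable approximant. ∎

Together with Lemma 6, this has the following consequence.

**Corollary 1.** *Let $\theta$ be exact. Then $E\mathrel\theta F$ if and only if $E\pi\approx F\pi$, and distinct classes are inequivalent in $\hat Q$. In any model, a tuple that satisfies $P$ satisfies all of $\theta$. There are only countably many exact theories.*

## 4 Finite Quotients

Fix a finite closed term $t_0$ from which infinitely many classes are reachable. We show that $\mathsf T$ proves this fact. We first find a loop that preserves an exact theory. We then show that pumping it never comes to a standstill, even after nonstandardly many iterations.

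### 4.1 Finding a Loop

**Lemma 8.** *There are a nonterminal $A$, an exact theory $\theta$ over its variables, and a tuple $\rho$ of finite terms such that:*

1. *$A(\vec x)$ reaches $A(\rho)$;*
2. *on each finite set of terms, $\theta$ agrees with the exact theory of a standard tuple $\sigma$ for which $A(\sigma)$ is reachable from $t_0$;*
3. *$E\mathrel\theta F$ if and only if $E\rho\mathrel\theta F\rho$;*
4. *$\rho_x\mathrel\theta x$ fails for some $x$;*
5. *the relations "$y$ occurs in $\rho_x$" and "$\rho_x\Rightarrow y$" are idempotent under composition.*

*Proof.* A *move* leads from $A(\sigma)$ to $B(\rho\sigma)$, where $B(\rho)$ is a subterm of a right-hand side for $A$. The terms obtained by moves from subterms of $t_0$ are closed under subterms and steps. By (N2), they are exactly the reachable terms.

Moves respect equivalence of arguments. König's lemma therefore gives reachable terms $A_j(\sigma_j)$ with $\sigma_{j+1}=\rho_j\sigma_j$, such that the $\rho_j$ come from a finite set and the pairs $(A_j,[\sigma_j])$ are distinct. Let $\theta_j$ be the exact theory of $\sigma_j$.

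Give sets of pairs of terms the compact product topology. Let $\Omega$ be the closure of the set of shifts of $(A_j,\rho_j,\theta_j)_j$. Every sequence in $\Omega$, written with the same letters, has the following closed properties, where $\rho_{i,j}=\rho_{j-1}\cdots\rho_i$ for $i<j$.

- $A_i(\vec x)$ reaches $A_j(\rho_{i,j})$.
- $E\mathrel{\theta_j}F$ if and only if $E\rho_{i,j}\mathrel{\theta_i}F\rho_{i,j}$.
- If $A_i=A_j$, then $\rho_{i,j}$ is not the identity modulo $\theta_i$.
- Each $(A_j,\theta_j)$ satisfies item 2.

By first-order compactness, the last property makes each $\theta_j$ an exact theory.

Take a minimal nonempty closed shift-invariant set $\Omega_0\subseteq\Omega$. The pairs $(A_0,\theta_0)$ of its sequences form a compact Hausdorff space, which is countable by Corollary 1. By Baire's theorem, it has an isolated point $(A,\theta)$.

Every orbit in $\Omega_0$ is dense, so any sequence in $\Omega_0$ shows $(A,\theta)$ at infinitely many positions. Colour each pair $i<j$ of these positions by the two relations of $\rho_{i,j}$ in item 5. Both relations compose under substitution. Ramsey's theorem gives a monochromatic triple $i<j<j'$, and $\rho=\rho_{i,j}$ is as required. ∎

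We now isolate the part of the loop that grows.

**Lemma 9.** *After replacing $\rho$ by a power, there is a set of variables $X=Y\uplus Z$, with $Y\ne\emptyset$, that $\rho$ maps to terms over $X$ and that has the following properties.*

1. *For $z\in Z$, we have $\rho_z\mathrel\theta z$.*
2. *For $y\in Y$, every variable of $X$ occurs in $\rho_y$.*
3. *For $y\in Y$, the classes $[\rho^i_y]$, $i\in\mathbb N$, are distinct, and $[\rho_y]$ contains no variable.*

*Proof.* Call a set of variables *invariant* if $\rho$ maps it to terms over itself. Let $X$ be a minimal invariant set on which $\rho$ is not the identity modulo $\theta$. Let $Z$ be the union of its proper invariant subsets, and $Y=X\setminus Z$. Then item 1 holds and $Y\neq\emptyset$.

For $y\in Y$, the set $V$ of variables of $\rho_y$ is invariant by idempotence, and $V\cup\{y\}=X$. If $V\ne X$, then $V\subseteq Z$, so $\rho_y\rho\mathrel\theta\rho_y$. Lemma 8(3) gives $\rho_y\mathrel\theta y$, and $\rho$ is the identity on $X$. This contradiction proves item 2.

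Suppose the sequence $[\rho^i_y]$ repeats, so that it takes finitely many values. By item 2 and (N2), each $[\rho^i_x]$ with $x\in X$ lies within a fixed distance of $[\rho^{i+1}_y]$. As $Q$ has finite out-degree, the tuples $\rho^i$ take finitely many values on $X$. Lemma 4(2), applied to the unifier, gives $\rho^{i+1}\mathrel\theta\rho^i$ on $X$ for some $i$. By Lemma 8(3), $\rho$ is again the identity on $X$.

So the classes are distinct, and only finitely many contain a variable. A sufficiently high power of $\rho$ satisfies item 3 and retains all earlier properties. ∎

### 4.2 Pumping the Loop

In this subsection $\rho$ and $\theta$ are restricted to $X$, and $Q,\hat Q,P$ belong to the restricted theory.

For a tuple $\eta$ of standard length in a model, let $\langle\eta\rangle$ be the set of classes of the terms $E\eta$, with $E$ standard and finite. We use one observation repeatedly.

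> **(O)** An edge of the quotient can leave $\langle\eta\rangle$ only from the class of a component of $\eta$.

Indeed, follow steps of $E$ whose instances are inert. Either we arrive at a variable, or at a non-variable term whose instance has no inert step and hence displays all edges of its class. The same argument applies in $Q$ to tuples of finite terms.

**Lemma 10.** *If $\sigma$ has exact theory $\theta$ in a model, then $\rho^{j+1}\sigma\not\approx\rho^j\sigma$ for every number $j$ of that model.*

*Proof.* We single out finitely many classes of $Q$ and show that pumping never identifies two of them.

*The classes to be kept apart.* Let $c\ge1$ bound the lengths of shortest paths from $\rho_y$ to $x$, for $y\in Y$ and $x\in X$. In $Q$, put $Y_i=\{[\rho^i_y]\mid y\in Y\}$. Fix a path to $Y_0$ from each class in $Y_c$. By Lemma 9(3), we can choose $m>c$ such that $Y_m$ avoids $Y_0$ and all these paths.

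An *escape* is a path in $Q$ that ends in $Y_0$ and avoids $Y_m$. Let $W$ be the finite set consisting of:

- the classes of variables, and the classes in $Y_1$ and $Y_m$;
- the successors of classes in $Y_m$;
- for each such successor that has an escape, the classes on one chosen escape.

Put $\sigma^j=\rho^j\sigma$. If $\sigma^j$ satisfies $P$, it satisfies $\theta$ by Corollary 1, so $\sigma^{j+1}$ satisfies $P$ by Lemma 8(3). Since $P$ is finite, induction in the model applies. Hence every $\sigma^j$ satisfies $\theta$, and classes of $Q$ can be evaluated at $\sigma^j$. For $z\in Z$, the class of $\sigma^j_z$ is independent of $j$. We call these classes *parameters*.

Call $j$ *good* if evaluation at $\sigma^j$ is injective on $W$. This is an arithmetical property. It holds for standard $j$ by Lemma 8(3), and it implies $\sigma^{j+1}_y\not\approx\sigma^j_x$ for all $y\in Y$ and $x\in X$. It therefore suffices to show that all $j$ are good.

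Suppose not. Let $N$ be the least number that is not good; it is nonstandard. Put $n=N-m$. Applying (O) to $\sigma^{j+1}$ and then to $\sigma^j$ gives:

> **(∗)** For $j<N$, every edge from a class of $\langle\sigma^{j+1}\rangle$ other than a parameter leads into $\langle\sigma^j\rangle$.

**Claim 1.** *For $y\in Y$, no set $\langle\eta\rangle$ contains $[\sigma^{N-i}_y]$ for infinitely many standard $i$.*

Otherwise extend $\eta$ by representatives of the finitely many classes within distance $c$ of its components. By (O), $\langle\eta\rangle$ now contains all components of $\sigma^{N-i-1}$ for infinitely many standard $i$. Later tuples are terms over earlier ones. So for every standard $i$ there is a standard tuple $E^i$ with $\sigma^{N-i}\approx E^i\eta$.

Let $\pi'$ be the unifier of the exact theory of $\eta$. Then $E^i\pi'\approx\rho E^{i+1}\pi'$ holds in $\mathbb N$ for all $i$. Lemma 4(1) gives $E^0\pi'\approx E^1\pi'$. By Corollary 1, $\sigma^N\approx\sigma^{N-1}$, although $N-1$ is good.

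**Claim 2.** *No path of standard length leads from a parameter to $[\sigma^{N-i}_y]$, for $y\in Y$ and standard $i$.*

Otherwise continue such a path through $[\sigma^{N-i-1}_y],[\sigma^{N-i-2}_y],\dots$, in segments of length at most $c$. There is a standard $c'$ such that every class on this infinite path reaches every parameter within $c'$ edges.

We will apply the lemma only to tuples of finite terms, but the following argument covers all tuples. Regard the infinite subterms of $\sigma$, if any, as leaves of height $0$, and measure heights of finite terms over these leaves. A path with at most $c'$ visible steps then increases height by at most $d=\delta(c'+1)$.

Choose a term of least height for each parameter, and let $h$ be the largest of these heights. Cut the chosen term at the start of our path at depth $d+1$. This writes it as $E\eta$, where $E$ is standard and each component of $\eta$ is either a leaf or a subterm of height at most $h-d-1$.

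The path cannot meet the class of a component of height at most $h-d-1$. Otherwise, lifting paths from that component would give every parameter a term of height below $h$. If $\sigma$ consists of finite terms, all components of $\eta$ other than variables have this property, and a variable reaches only itself. By (O) the path then stays in $\langle\eta\rangle$, contrary to Claim 1.

This argument does not handle infinite leaves when $h\le d$. **Lemma 10 is therefore asserted only for tuples $\sigma$ of closed terms that are finite in the model.** This is the only case used below.

**Claim 3.** *For $y\in Y$, we have $[\sigma^n_y]\notin\langle\sigma^{n+c}\rangle$.*

Suppose otherwise. For $y'\in Y$, a path of length at most $c$ leads from $[\sigma^n_y]$ to $[\sigma^{n-1}_{y'}]$. It avoids parameters by Claim 2, so by (∗) it ends in $\langle\sigma^n\rangle$. Thus $\langle\sigma^{n-1}\rangle=\langle\sigma^n\rangle$. By (∗), edges leave this set only from parameters. By Claim 2, it contains $[\sigma^{n-i}_y]$ for all standard $i$, contrary to Claim 1.

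*The region without escapes.* We return to $Q$, and write $C\equiv D$ if $C$ and $D$ have the same value at $\sigma^n$. As $n$ is good, $\equiv$ is the identity on $W$.

If $[E]\equiv[z]$ with $z\in Z$, then $E$ is a term over $Z$, by (N2) and Claim 2. The parameters have not changed since $\sigma$, so $[E]=[z]$. Likewise, successors of $[z]$ are classes of terms over $Z$.

Let $U$ be the set of classes in $\langle\rho^c\rangle$ that have no escape. It is disjoint from $Y_0$ and $Y_c$. By (O) and the previous paragraph, successors of classes in $U$ lie in $\langle\rho^c\rangle$. So an edge can leave $U$ only from $Y_m$. Call the target of such an edge an *exit*. Every exit has a chosen escape inside $W$.

Moreover, $\langle\rho^m\rangle\subseteq U$. Indeed, an escape avoids $Y_m$, and it avoids the classes $[z]$ by Claim 2. If it started in $\langle\rho^m\rangle$, it would stay there by (O), contrary to Claim 3.

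**Claim 4.** *No exit is $\equiv$-related to a class in $U$.*

Let $C_0,\dots,C_r$ be the chosen escape of an exit, and suppose $C_i\equiv D\in U$ with $i<r$. The step to $C_{i+1}$ is not inert at $\sigma^n$, since both its ends lie in $W$.

From a term in $D$, follow steps that are inert at $\sigma^n$. The classes visited are $\equiv$-related to $C_i\in W\setminus Y_m$. So they avoid $Y_m$ and stay in $U$. None contains a variable, since $U$ avoids $Y_0$ and Claim 2 excludes parameters. We therefore arrive at a non-variable term whose instance has no inert step. It has a step to a class $D'\equiv C_{i+1}$, and $D'\in U$.

By induction, if the claim failed, then $C_r\in Y_0$ would be related to a class in $U\subseteq\langle\rho^c\rangle$. This contradicts Claim 3.

*Conclusion.* Let $R$ be the restriction of $\equiv$ to $U$, together with the identity on $\hat Q$. We verify that $R$ is a branching bisimulation.

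Take distinct $C\equiv D$ in $U$. No class of $U$ that is related to them contains a variable, so none has an added step in $\hat Q$. Consider an edge $C\xrightarrow{a}C'$.

If $a=\tau$ and $C'\equiv C$, then $C'\in U$ by Claim 4, so $C'\,R\,D$. Otherwise follow steps from a term in $D$ that are inert at $\sigma^n$. They stay in $U$ by Claim 4, and hence meet no variable. We obtain $D\Rightarrow D_0\xrightarrow{a}D'$ with $C\,R\,D_0$ and $C'\equiv D'$. By Claim 4, either $C'$ and $D'$ both lie in $U$, or both are exits. Exits lie in $W$, so in the second case $C'=D'$. In both cases $C'\,R\,D'$.

By Corollary 1, $R$ is the identity. Thus evaluation at $\sigma^n$ is injective on $\langle\rho^m\rangle$. If $E\sigma^N\approx F\sigma^N$, then $E\rho^m\mathrel\theta F\rho^m$, and so $E\mathrel\theta F$. Hence $N$ is good, a contradiction. ∎

**Theorem 2.** *Given a silently bounded pushdown game and a configuration, it is decidable whether the reachable configurations fall into finitely many stuttering equivalence classes. If they do, the quotient is computable. The same holds for silently bounded labelled pushdown systems modulo branching bisimilarity, with or without preservation of divergence.*

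*Proof.* By Lemma 1, it suffices to treat a finite closed term $t_0$ of a normal grammar. We run two procedures in parallel.

The first explores the quotient from $t_0$. Using Theorem 1, it finds in each discovered class a term without inert steps, and compares that term's successors with the known classes. It terminates exactly when the quotient is finite, and then it has computed the quotient. Colours and divergence can be read from the corresponding self-loops.

The second searches for a proof in $\mathsf T$ that the quotient is infinite. Since $\mathsf T$ is true, its answer is correct. It remains to show that it terminates when the quotient is infinite.

If it does not, some model considers the quotient finite. Take $A,\theta,\rho$ from Lemmas 8 and 9. By Lemma 8(2) and Theorem 1, each finite part of the assertion "$A(\sigma)$ is reachable and $\sigma$ has exact theory $\theta$" is satisfiable in that model. By compactness, some model satisfies the whole assertion and still considers the quotient finite.

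In this model $\sigma$ consists of finite closed terms, because $A(\sigma)$ is reachable from $t_0$. All terms $A(\rho^j\sigma)$ are reachable, and so are their arguments. Lemma 4(2) gives a $j$ with $\rho^{j+1}\sigma\approx\rho^j\sigma$. Restricted to $X$, this contradicts Lemma 10 for finite closed terms. ∎

If every silent step is the only step of its source, branching and weak bisimilarity coincide. Theorem 2 therefore contains the decidability theorem of [10].

## 5 Conclusions

For silently bounded pushdown games, one can decide whether stuttering equivalence removes the stack, and compute the finite quotient when it does. Silent moves need not be deterministic.

Our algorithm searches for proofs and gives no complexity bound. We do not know whether the doubly exponential bound on finite quotients for deterministic silent steps [8] remains valid here.

The existence of unifiers rests on the bounded out-degree of the quotient. This bound fails for the transitions that weak bisimilarity observes, even when silent steps only pop. Our results therefore do not settle the weak bisimilarity version of the questions in [8, 10].

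## References

1. M.C. Browne, E.M. Clarke, O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theor. Comput. Sci.* 59, 1988.
2. S. Cranen, J.J.A. Keiren, T.A.C. Willemse. Stuttering equivalence for parity games. arXiv:1102.2366, 2011.
3. R. De Nicola, F. Vaandrager. Three logics for branching bisimulation. *J. ACM* 42(2), 1995.
4. Y. Fu. Checking equality and regularity for normed BPA with silent moves. *ICALP*, 2013.
5. Y. Fu, Q. Yin. Dividing line between decidable PDA's and undecidable ones. arXiv:1404.7015, 2014.
6. R.J. van Glabbeek, W.P. Weijland. Branching time and abstraction in bisimulation semantics. *J. ACM* 43(3), 1996.
7. S. Göller, P. Parys. Bisimulation finiteness of pushdown systems is elementary. *LICS*, 2020. arXiv:2005.06285.
8. S. Göller, P. Parys. Weak bisimulation finiteness of pushdown systems with deterministic ε-transitions is 2-ExpTime-complete. *SODA*, 2023. arXiv:2608.10583.
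9. P. Jančar. Bisimulation equivalence of first-order grammars. *ICALP*, 2014.
10. P. Jančar. Deciding semantic finiteness of pushdown processes and first-order grammars w.r.t. bisimulation equivalence. *J. Comput. Syst. Sci.* 109, 2020. arXiv:1305.0516.
11. P. Jančar, J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55(1), 2008.
12. J.F. Groote, F. Vaandrager. An efficient algorithm for branching bisimulation and stuttering equivalence. *ICALP*, 1990.
13. R. Kaye. *Models of Peano Arithmetic*. Oxford University Press, 1991.
14. G. Sénizergues. The bisimulation problem for equational graphs of finite out-degree. *SIAM J. Comput.* 34(5), 2005.
15. Q. Yin, Y. Fu, C. He, M. Huang, X. Tao. Branching bisimilarity checking for PRS. *ICALP*, 2014. arXiv:1402.0050.
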